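# Detecting Changes in Causal Mechanisms When Both Scales and Covariates Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a change in the mechanism linking an outcome $Y$ to a cause $X$ and $d$ confounders should ignore two things: changes in the law of the inputs, and monotone changes in the scales on which variables are recorded. Conditional two-sample tests ignore the first, and copula methods ignore the second. We determine the cost of ignoring both. For mechanisms of Hölder smoothness $s>d/4$, the minimax separation rate is $n^{-2s/(4s+d+2)}$ up to constants. This is the classical testing rate with exactly one extra dimension. If the scales may depend on $q$ of the confounders, the rate is $n^{-2s/(4s+d+q+2)}$ up to logarithms. In particular, under the invariance of the conditional copula, detecting a change is nearly as hard as estimating the whole mechanism. These rates are attained by a rank statistic with finite-sample error control. Its population value vanishes if and only if the mechanism is unchanged up to an admissible change of scale.

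## 1 Introduction

When a system is observed in two regimes, much can change while the mechanism of interest stays fixed. The population supplying the inputs may drift, which is called *covariate shift*. Instruments, units or reporting conventions may also change, so that variables are recorded through unknown increasing maps. We call this *recalibration*. Neither should be reported as a causal change.

Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, ask for a nonparametric detector of causal change that is robust to changes in marginal distributions. Their negative controls include both kinds of nuisance, and their proposal is to compare conditional copulas. Section 2.2 shows that this removes recalibration but not covariate shift.

The obstacle is that the two nuisances interact. Without covariate shift, ranks align the scales. Without recalibration, there is nothing to align. With both, the alignment must be learned from the mechanism whose stability is being tested.

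We find the statistical limits of this problem. With $n$ observations per regime, the smallest detectable change has the following order.

| Nuisance to be ignored | Detectable change | Precision |
|---|---|---|
| Covariate shift alone, or coordinatewise recalibration alone | $n^{-2s/(4s+d+1)}$ | classical rate, attained up to a logarithm |
| Both together | $n^{-2s/(4s+d+2)}$ | sharp up to constants |
| Both, with scales depending on $q$ confounders | $n^{-2s/(4s+d+q+2)}$ | sharp up to logarithms |

The loss occurs even if the marginal density ratios between regimes lie in an arbitrarily small fixed interval around one. It also applies when no recalibration takes place, to any test that uses only within-regime ranks.

### 1.1 Related work

Invariance of a conditional law underlies invariant causal prediction (Peters et al., 2016) and causal change point detection (Huang et al., 2024). Lee et al. (2024) develop conditional two-sample tests and show that the problem is untestable without regularity assumptions. Neykov et al. (2021) give minimax rates for the related problem of conditional independence. These works use a common scale for all observations. Tests of equality of copulas (Rémillard and Scaillet, 2009; Seo, 2018) allow unknown scales, but covariate shift generally violates their null hypothesis.

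The classical testing rate for an $s$-smooth function of $p$ variables is $n^{-2s/(4s+p)}$ (Ingster and Suslina, 2003). The closest results involving an unknown alignment are those of Collier (2012) and Collier and Dalalyan (2015). They test whether two curves agree up to a translation, which costs at most a logarithm. Our alignments form an infinite-dimensional class, and the exponent changes.

Our first lower bound starts from Ingster's random-sign bumps. It uses an orbit decomposition of a second moment, as in Wu et al. (2023), and intersections of random paths, as in Arias-Castro et al. (2008). Here each sample also reveals information about the alignment, so the intersections must be controlled under a posterior distribution. Our second lower bound is in the spirit of the moment matching arguments of Lepski et al. (1999) and Juditsky and Nemirovski (2002).

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$. A prime on a variable or distribution refers to the second regime. Unless indicated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L^2$ on a unit cube. The *core* of a cube is the concentric cube with half the side length. Constants $c,C>0$ may change between lines. They depend on the fixed parameters of a statement, but not on $n$ or the distributions.

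Put $r=\lceil s\rceil$. The Hölder ball $\mathcal H(s,L)$ consists of functions whose partial derivatives of orders $1,\dots,r-1$ are bounded by $L$, and whose derivatives of order $r-1$ are $(s-r+1)$-Hölder with constant $L$.

## 2 Preliminaries

This section describes the object being compared and the transformations that the comparison must ignore.

### 2.1 Causal mechanisms

Let $X,Y\in\mathbb R$ and $\boldsymbol Z\in\mathbb R^d$, with $d\ge1$. We call the $p=d+1$ coordinates of $(X,\boldsymbol Z)$ the *inputs*. As in GWQ, suppose that the inputs include all parents of $Y$, that $Y$ causes none of them, and that there is no hidden confounding. The law of $Y$ under $do(X=x,\boldsymbol Z=\boldsymbol z)$ is then its conditional law given the inputs (Pearl, 2000). We call this law the *mechanism*. The causal assumptions are needed only for this interpretation.

### 2.2 Conditional copulas under covariate shift

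Let $Z,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and set
$$X=Z+\sigma\varepsilon_1,\qquad Y=X+Z+\varepsilon_2 .$$
Changing $\sigma>0$ leaves the mechanism of $Y$ unchanged. However, the copula of $(X,Y)$ given $Z$ is Gaussian with correlation $\sigma/\sqrt{1+\sigma^2}$.

Equal mechanisms therefore need not have equal conditional copulas, so Theorem 3.3 and Proposition 3.4(ii) of GWQ do not hold as stated. Their covariate drift experiments do not reveal this, because $X$ has no effect on $Y$ in those experiments.

### 2.3 Recalibrations

Fix $q\in\{0,\dots,d\}$ and put $m=p-q$. The last $q$ confounders form the *context* $V$, which is recorded in $[0,1]^q$ on a common scale. The outcome and each of the other $m$ inputs may be recalibrated by an increasing map depending on $V$.

Thus $q=0$ gives the invariance of the copula of $(X,\boldsymbol Z,Y)$, and $q=d$ gives the invariance of the conditional copula of $(X,Y)$ given $\boldsymbol Z$.

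Let $U\in[0,1]^m$ collect the probability integral transforms of the first $m$ inputs, each computed within its own regime. Write
$$F(y\mid u,v)=\mathbb P(Y\le y\mid U=u,V=v),\qquad y\in[-\infty,\infty].$$

**Definition 2.1 (Alignments).** For $1\le\Gamma<\infty$, let $\Phi_\Gamma$ consist of the maps $\phi(u)=(\phi_1(u_1),\dots,\phi_m(u_m))$ in which each $\phi_j$ is an increasing bijection of $[0,1]$ with difference quotients in $[1/\Gamma,\Gamma]$. Define $\Phi_\infty$ by dropping the restriction on difference quotients. Let $\Psi$ be the set of nondecreasing maps $\mathbb R\to[-\infty,\infty]$.

Suppose that the second regime arises from the first through covariate shift followed by strictly increasing recalibration. Then, for almost every $v$,
$$F(y\mid u,v)=F'(\psi(y)\mid\phi(u),v)\qquad\text{for all }y\in\mathbb R,\ u\in[0,1]^m.\tag{1}$$
Here $\psi$ is the recalibration of $Y$, and $\phi_j$ sends the rank of an input value in the first regime to its rank in the second.

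When $q=0$, the derivative of $\phi_j$ is the marginal density ratio of input $j$ on its original scale. So $\Gamma$ is an overlap bound, and the recalibrations themselves are unrestricted. For general $q$, under Assumption 3.1 below, conditional marginal density ratios in $[1/\Gamma_0,\Gamma_0]$ give $\phi\in\Phi_{\Gamma_0B^4}$. This is because $U_j$ and $U_j'$ have conditional densities in $[B^{-2},B^2]$ given the context.

## 3 Methodology

We now state the testing problem, construct a statistic, and give matching upper and lower bounds. All proofs are in Appendix A.

### 3.1 Problem statement

We observe two independent i.i.d. samples, each of size $n$. Fix $s,L>0$ and $B>1$. Both regimes are required to satisfy the following assumptions.

**Assumption 3.1 (Design).** The first $m$ inputs have continuous marginal distribution functions, and $(U,V)$ has a density on $[0,1]^p$ with values in $[1/B,B]$.

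**Assumption 3.2 (Smooth mechanism).** The function $F(y\mid u,v)$ is continuous in $y$, and $F(y\mid\cdot)\in\mathcal H(s,L)$ for every $y$.

The two design densities are unknown and need not be continuous. The null hypothesis is
$$H_0(\Gamma):\quad\text{for almost every }v,\ \text{(1) holds for some }\phi\in\Phi_\Gamma,\ \psi\in\Psi .$$

Throughout, we assume
$$4s>d-q.\tag{2}$$
This places no restriction on $s$ in the conditional copula case $q=d$.

### 3.2 Causal change detection up to recalibration

We measure the part of a change that no admissible alignment explains:
$$\delta_\Gamma(v)=\inf_{\phi\in\Phi_\Gamma,\,\psi\in\Psi}\ \sup_{y\in\mathbb R}\big\|F(y\mid\cdot,v)-F'(\psi(y)\mid\phi(\cdot),v)\big\|,\qquad \Delta_\Gamma^2=\int_{[0,1]^q}\delta_\Gamma(v)^2\,dv.$$
The integral is omitted when $q=0$. Note that $\Delta_\infty\le\Delta_\Gamma\le1$.

**Proposition 3.3 (Identification).** For finite $\Gamma$, the hypothesis $H_0(\Gamma)$ holds if and only if $\Delta_\Gamma=0$.

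### 3.3 Estimation via ranks

Set
$$k=\big\lceil n^{2/(4s+d+q+2)}\big\rceil,\qquad \rho_n=n^{-2s/(4s+d+q+2)} .$$
Partition $[0,1]^p$ into $k^p$ equal cells. In each regime, replace the first $m$ inputs by their ranks divided by $n$, and split the sample into two halves by index.

On each half, regress $\boldsymbol 1\{Y\le y\}$ on the transformed inputs by least squares. Use functions that are polynomials of degree less than $r$ in each variable on each cell, taking the minimum norm solution if necessary. This gives fits $\hat F_1,\hat F_2,\hat F_1',\hat F_2'$. Define
$$T(v,\phi,y,y')=\Big\langle \hat F_1(y\mid\cdot,v)-\hat F_1'(y'\mid\phi(\cdot),v),\ \hat F_2(y\mid\cdot,v)-\hat F_2'(y'\mid\phi(\cdot),v)\Big\rangle .$$
Let $\bar T$ be $T$ clipped to $[0,1]$. Our estimator is given by
$$\hat\Delta_\Gamma^2=\int\inf_{\phi\in\Phi_\Gamma,\,\psi\in\Psi}\ \sup_y\bar T(v,\phi,y,\psi(y))\,dv.$$

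### 3.4 Consistency and rates

**Theorem 3.4 (Upper bound).** Fix $1\le\Gamma<\infty$ and $a>0$. There is a constant $C_*=C_*(d,q,s,L,B,\Gamma,a)$ such that, for every $n\ge2$ and every pair of regimes satisfying the assumptions,
$$\mathbb P\big(|\hat\Delta_\Gamma-\Delta_\Gamma|>C_*\rho_n\big)\le n^{-a}.$$

**Theorem 3.5 (Lower bound).** Fix $\Gamma>1$ and $\alpha\in(0,1)$. Put $\ell_n=1$ if $q=0$, and $\ell_n=(\log n)^{-2s-6}$ if $q\ge1$. There is $c>0$ such that, for all large $n$, every test satisfies
$$\sup_{H_0(\Gamma)}\mathbb P(\text{reject})+\sup_{\Delta_\infty\ge c\ell_n\rho_n}\mathbb P(\text{accept})\ \ge\ 1-\alpha .$$

In Theorem 3.5, $\Gamma$ may be arbitrarily close to one, while the alternatives remain separated under *every* monotone alignment. The difficulty is therefore not caused by alternatives that narrowly violate the overlap bound.

The exponent has a simple explanation. At a fixed context, the statistic compares about $k^m$ coefficients, each with variance of order $k^q/n$. At this resolution there are $e^{O(k)}$ essentially different alignments. Optimizing over them produces fluctuations of order $(k^q/n)\sqrt{k^m\cdot k}$. Balancing this against the squared bias $k^{-2s}$ gives $\rho_n$.

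The next result shows that both nuisances are needed for the loss.

**Proposition 3.6 (One nuisance at a time).** Let $q=0$, $\Gamma=1$ and $4s>p$. With $k=\lceil(n/\sqrt{\log n})^{2/(4s+p)}\rceil$, Theorem 3.4 holds with $\rho_n$ replaced by
$$\big(\sqrt{\log n}/n\big)^{2s/(4s+d+1)}.$$
The same holds under covariate shift when the inputs are recorded on a common scale in $[0,1]^p$. In that case the raw inputs replace both $U$ and the ranks throughout.

For $q=0$, each null pair in the proof of Theorem 3.5 can be expressed on a common scale by applying $\phi^{-1}$ to the second sample. This preserves its ranks and leaves a pure covariate shift. Hence, when $4s>p$, tests using only within-regime ranks are polynomially suboptimal even for ordinary conditional two-sample testing.

### 3.5 Inference

Let $\varepsilon_n^*$ be the infimum of those $\varepsilon$ for which some test of $H_0(\Gamma)$ against $\Delta_\Gamma\ge\varepsilon$ has worst-case error probabilities summing to at most $1/2$. Proposition 3.3 and Theorems 3.4 and 3.5 immediately give the following.

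**Corollary 3.7 (Minimax detection boundary).** Let $1<\Gamma<\infty$. The test that rejects when $\hat\Delta_\Gamma>C_*\rho_n$ has size at most $n^{-a}$. Its power is at least $1-n^{-a}$ whenever $\Delta_\Gamma>2C_*\rho_n$. Moreover,
$$\varepsilon_n^*\asymp n^{-2s/(4s+d+2)}\quad\text{if }q=0,\qquad \rho_n(\log n)^{-2s-6}\lesssim\varepsilon_n^*\lesssim\rho_n\quad\text{if }q\ge1.$$

For $q=d$ we have $\rho_n=n^{-s/(2s+d+1)}$, which is the optimal rate for estimating a regression function of all the inputs (Stone, 1982).

In this case, which is the setting of GWQ, Lipschitz mechanisms also admit a fast test that needs no overlap bound. Take $s=1$ and $k=\lceil(n/\log n)^{1/(d+3)}\rceil$. Index cells by $(i,c)$, where $i\in[k]$ specifies the rank interval of $X$ and $c$ specifies the context cube. Let $\hat F_{i,c}$ be the empirical distribution function of the outcomes in that cell. Let $\hat R_{i,c}$ be the vector of its values at the $l/k$-quantiles of $\hat F_{1,c}$, for $l\in[k-1]$.

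A *staircase* is a path in $[k]^2$ from $(1,1)$ to $(k,k)$ in which each step increases one coordinate by one. Put
$$\Theta=\max_c\ \min_{\text{staircases }\mathcal S}\ \max_{(i,j)\in\mathcal S}\|\hat R_{i,c}-\hat R'_{j,c}\|_\infty,$$
with $\Theta=0$ if some cell is empty. The inner minimum is a discrete Fréchet distance (Eiter and Mannila, 1994).

**Proposition 3.8 (A near-linear time test).** Let $q=d$, $s=1$ and $a>0$. Suppose that both regimes also satisfy
$$|F(y\mid u,v)-F(\tilde y\mid u,v)|\le B\,|F(y\mid0,v)-F(\tilde y\mid0,v)|\quad\text{for all }y,\tilde y,u,v.\tag{3}$$
Then $\Theta$ can be computed in $O(n\log n)$ time. For a suitable constant $C$, rejecting when $\Theta>C/k$ has size at most $n^{-a}$ under $H_0(\infty)$, and power at least $1-n^{-a}$ when $\Delta_\infty>2C/k$. This separation is optimal up to logarithms.

## 4 Discussion

A change in a causal mechanism can be detected while ignoring both covariate shift and recalibration. The cost is one additional dimension for the unknown scales, plus one for each confounder on which they may depend. The full invariance of the conditional copula is the most expensive choice, so it should be imposed only when the application calls for it.

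Several limitations remain. The critical values require bounds on the regularity parameters, and observations are independent within regimes. Outside the setting of Proposition 3.8, we do not provide a polynomial-time implementation. The exact logarithmic factor for $q\ge1$, and the rate when (2) fails, are left open.

## References

- Arias-Castro, E., Candès, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electron. J. Stat.* 6.
- Collier, O. and Dalalyan, A. (2015). Curve registration by nonparametric goodness-of-fit testing. *J. Statist. Plann. Inference* 162.
- Eiter, T. and Mannila, H. (1994). Computing discrete Fréchet distance. Technical report, TU Wien.
- Gavioli-Akilagun, S., Wood, K. and Quinzan, F. (2026). Detecting changes in causal dependence with kernels and copulas. arXiv:2605.05809.
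- Huang, S., Peters, J. and Pfister, N. (2024). Causal change point detection and localization. arXiv:2403.12677.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.
- Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.
- Lee, S., Cha, S. and Kim, I. (2024). General frameworks for conditional two-sample testing. arXiv:2410.16636.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.
- Pearl, J. (2000). *Causality.* Cambridge University Press.
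- Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *J. R. Stat. Soc. B* 78.
- Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. *J. Multivariate Anal.* 100.
- Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wu, Y., Xu, J. and Yu, S. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* 33.

## A Proofs

### A.1 External results and definitions

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts (Massart, 1990; Vershynin, 2018; Tsybakov, 2009).

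**(E1)** The empirical distribution function of $n$ i.i.d. variables differs from its mean by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$.

**(E2)** The unit ball of an $N$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^N$ points.

**(E3)** Call $\xi\in\mathbb R^N$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{x^\top\xi}\le e^{\kappa|x|^2/2}$ for all $x$. Such a vector satisfies $|\xi|^2\le C\kappa(N+t)$ with probability at least $1-e^{-t}$. If $\xi,\xi'$ are independent and $\kappa$-sub-Gaussian, and $\|A\|_{\rm op}\le1$, conditioning on $\xi'$ therefore gives
$$\mathbb P\Big(|\xi^\top A\xi'|>C\kappa\sqrt{t(N+t)}\Big)\le3e^{-t}.$$

**(E4)** Suppose that one prior is supported on the null and another gives mass at least $1-\epsilon$ to the alternative. The worst-case errors of any test sum to at least $1-\epsilon-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the two mixtures. Also, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

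### A.2 Proof of Proposition 3.3

Assumption 3.2 makes $\delta_\Gamma$ continuous, and $H_0(\Gamma)$ clearly implies $\Delta_\Gamma=0$.

Conversely, suppose that $\delta_\Gamma(v)=0$, and take a minimizing sequence $(\phi^{(i)},\psi^{(i)})$. By the Arzelà–Ascoli and Helly theorems, along a subsequence $\phi^{(i)}\to\phi\in\Phi_\Gamma$ uniformly and $\psi^{(i)}\to\psi\in\Psi$ pointwise. The function $F'$ is jointly continuous on $[-\infty,\infty]\times[0,1]^p$. For each $y$, dominated convergence gives (1) for almost every $u$, and continuity gives it for every $u$. ∎

### A.3 Proof of Theorem 3.4

Both $\hat\Delta_\Gamma$ and $\Delta_\Gamma$ lie in $[0,1]$, so by increasing $C_*$ we may assume that $n$ is large.

Let $e_1,\dots,e_{rk}$ be the orthonormal piecewise Legendre basis on the $k$ intervals of $[0,1]$. Let $e(w)$ be the vector of its $p$-fold tensor products. We identify piecewise polynomials with their coefficient vectors.

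**Lemma A.1 (Local fits).** Suppose that $k^p\le n^{1-c_0}$ for a fixed $c_0>0$, and that $\sqrt{\log n/n}\le k^{-s}$. Let $\hat F$ be the fit on a fixed set of at least $n/3$ indices. Write $\hat F=\bar F+\xi$, where $\bar F$ is its conditional mean given all inputs. For large $n$, outside an input event of probability at most $n^{-a-1}$, the following hold conditionally on the inputs.

1. Both $|\bar F|$ and $|\xi|$ are bounded by $C$.
2. For each $y,v$, the coefficient vector of $\xi(y\mid\cdot,v)$ is $\kappa$-sub-Gaussian, with $\kappa=Ck^q/n$.
3. There is a set $\mathcal Y$ of at most $n^{a+4}$ thresholds, determined by the inputs, with the following property. With probability at least $1-n^{-a-1}$, every $y\in[-\infty,\infty]$ has a $y^\circ\in\mathcal Y$ such that
$$\hat F(y\mid\cdot)=\hat F(y^\circ\mid\cdot),\qquad\|\bar F(y^\circ\mid\cdot)-F(y\mid\cdot)\|_\infty\le Ck^{-s}.$$

*Proof.* Let $W_i=(U_i,V_i)$, and let $\hat W_i$ be its rank version. By (E1), with the required probability,
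$$\max_i\|\hat W_i-W_i\|_\infty\le\epsilon_n:=C\sqrt{\log n/n}.$$
Since $p\ge2$, we have $k\epsilon_n\to0$. Bernstein's inequality, applied to doubled cells, shows that every cell contains at most $Cn/k^p$ of the $\hat W_i$.

The Gram matrix $\Sigma=\sum_i e(\hat W_i)e(\hat W_i)^\top$ is block diagonal. To bound one block from below, retain only the points with $W_i$ in the core of its cell. Their rank versions remain in that cell. Evaluated at the $W_i$, this partial sum has expectation at least $cnI$, because a nonzero polynomial cannot vanish on the core. By Bernstein's inequality, its entries deviate by $O(\sqrt{nk^p\log n}+k^p\log n)=o(n)$, simultaneously over cells. Replacing $W_i$ by $\hat W_i$ changes them by $O(nk\epsilon_n)=o(n)$. Thus $\Sigma\succeq cnI$.

The fit has weights $\omega_i(w)=e(w)^\top\Sigma^{-1}e(\hat W_i)$. They vanish unless $w$ and $\hat W_i$ share a cell, and they reproduce the local polynomials. Also $|\omega_i(w)|\le Ck^p/n$, so $\sum_i|\omega_i(w)|\le C$. This proves part 1. Taylor's theorem further gives
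$$\|\bar F(y\mid\cdot)-F(y\mid\cdot)\|_\infty\le C(k^{-s}+\epsilon_n^{\min(s,1)})\le Ck^{-s}.\tag{4}$$

By Hoeffding's lemma and $\Sigma^{-1}\preceq CI/n$, the full coefficient vector of $\xi(y\mid\cdot)$ is $C/n$-sub-Gaussian. Restriction to a context $v$ has operator norm at most $Ck^{q/2}$. This proves part 2.

For part 3, choose a grid containing $\pm\infty$ on which the continuous function $\sum_iF(y\mid W_i)$ has increments at most $n^{-a-2}$. The probability that two outcomes share a grid interval is at most the sum of the squared increments, hence at most $n^{-a-1}$. Outside that event, one endpoint $y^\circ$ of the interval containing $y$ gives the same indicators as $y$. Moreover, $|F(y\mid W_i)-F(y^\circ\mid W_i)|\le n^{-a-2}$ for each $i$. The weight bound and (4) finish the proof. ∎

Condition (2) ensures that the lemma applies to all four fits. Condition on the inputs. Fix $v$ and grid thresholds for the four fits, and suppress them from the notation. For $l=1,2$, put
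$$g_l^\phi=\bar F_l-\bar F_l'\circ\phi,\qquad\zeta_l^\phi=\xi_l-\xi_l'\circ\phi.$$
The four noise vectors are independent. Our choice of $k$ gives
$$\kappa k^{(m+1)/2}\asymp k^{-2s}\asymp\rho_n^2.\tag{5}$$

**Step 1: alignments give sparse matrices.** For one component $\varphi$ of $\phi$, define
$$A_\varphi(i,j)=\int_0^1e_i(x)e_j(\varphi(x))\,dx,\qquad\tilde A_\varphi(i,j)=\int_0^1e_i(\varphi(x))e_j(\varphi(x))\,dx.$$
A change of variables bounds both operator norms by $\Gamma$. For piecewise polynomials $f,h$,
$$\langle f,h\circ\phi\rangle=f^\top\Big(\bigotimes_jA_{\phi_j}\Big)h,\qquad\langle f\circ\phi,h\circ\phi\rangle=f^\top\Big(\bigotimes_j\tilde A_{\phi_j}\Big)h.\tag{6}$$

View $A_\varphi$ and $\tilde A_\varphi$ as $k\times k$ arrays of $r\times r$ blocks. By monotonicity, the nonzero blocks of $A_\varphi$ lie on a staircase. The same holds for the block diagonal matrices $\tilde A_\varphi$ and $I$.

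Let $\mathcal A$ be the set of matrices of operator norm at most one that are supported on a staircase. It is a union of at most $4^k$ unit balls, each of dimension at most $2kr^2$.

**Step 2: the quadratic term.** Let $\xi,\xi'$ be two distinct noise vectors. On a product of $m$ of these balls, the form $\xi^\top(A_1\otimes\dots\otimes A_m)\xi'$ is multilinear. Its supremum in absolute value is therefore at most twice its maximum over $1/(2m)$-nets of the balls. By (E2), only $e^{Ck}$ tuples need to be considered in total.

Apply (E3) with $N=(rk)^m$ and $t$ a large multiple of $k$. Expanding $\langle\zeta_1^\phi,\zeta_2^\phi\rangle$ into four terms and using (5) and (6), we obtain, with probability at least $1-e^{-2k}$,
$$\sup_\phi|\langle\zeta_1^\phi,\zeta_2^\phi\rangle|\le C\kappa k^{(m+1)/2}\le C\rho_n^2.\tag{7}$$

**Step 3: the linear terms.** We claim that, with probability at least $1-e^{-2k}$,
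$$|\langle g_1^\phi,\zeta_2^\phi\rangle|\le C\rho_n(\|g_1^\phi\|+\rho_n)\quad\text{for all }\phi.\tag{8}$$
If $m=1$, (E3) gives $\sup_\phi\|\zeta_2^\phi\|\le C\sqrt{\kappa k}\le C\rho_n$, which suffices.

Suppose that $m\ge2$. By (E2), there is a subset of $\Phi_\Gamma$ of size $e^{Ck\log n}$ whose matrices $A_{\phi_j},\tilde A_{\phi_j}$ approximate those of any alignment within $1/n$ in operator norm. By (6) and Lemma A.1(1), this approximation changes $\langle g_1^\phi,\zeta_2^\phi\rangle$ and $\|g_1^\phi\|^2$ by at most $C/n\le C\rho_n^2$.

For fixed $\phi$, the inner product is $C\kappa\|g_1^\phi\|^2$-sub-Gaussian. Uniformly over the subset, it is thus bounded by $C\|g_1^\phi\|\sqrt{\kappa k\log n}$. Since $\log n\le C\sqrt k$, equation (5) gives (8). The same argument applies with the two halves exchanged.

**Step 4: conclusion.** There are only polynomially many choices of grid thresholds. For each $v$, bounds (7) and (8) therefore hold for all of them with probability at least $1-e^{-k}$. Call such a $v$ good.

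Work on the events in Lemma A.1(3), and write $D=F(y\mid\cdot,v)-F'(y'\mid\phi(\cdot),v)$. At the corresponding grid thresholds,
$$T=\langle g_1^\phi+\zeta_1^\phi,\,g_2^\phi+\zeta_2^\phi\rangle,\qquad\|g_l^\phi-D\|\le C\rho_n.$$
For good $v$, uniformly in $\phi,y,y'$, it follows that
$$\big|T-\|D\|^2\big|\le C\rho_n(\|D\|+\rho_n).$$
Considering $\|D\|\ge\rho_n$ and $\|D\|<\rho_n$ separately gives $\big|\sqrt{\bar T}-\|D\|\big|\le C\rho_n$. This bound is preserved by the supremum over $y$ and the infimum over $\phi,\psi$.

By Fubini's theorem and Markov's inequality, the set of bad $v$ has measure at most $\rho_n^2$, except with probability $e^{-k}/\rho_n^2$. Both integrands lie in $[0,1]$. The triangle inequality in $L^2(dv)$ now gives $|\hat\Delta_\Gamma-\Delta_\Gamma|\le C\rho_n$. The total failure probability is at most $n^{-a}$ for large $n$. ∎

### A.4 Proof of Theorem 3.5 for $q=0$

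Both lower bounds use the following model. The inputs are uniform on $[0,1]^p$, and
$$F(y\mid w)=y+f(w)\min(y,1-y),\qquad 0\le y\le1,\tag{9}$$
where $\|f\|_\infty\le\theta=o(1)$. The second regime has the same form with a function $f'$. Let $S=1$ if $Y\le1/2$, and $S=-1$ otherwise. The conditional density of $Y$ is $1+Sf(w)$.

We use $K^p$ equal cells, where $K\asymp n^{2/(4s+d+q+2)}$. By (2), with probability tending to one, each cell contains at most $\nu=\lceil2n/K^p\rceil$ points from each sample.

**Step 1: random layouts.** Fix an integer $R\ge2$ with $R/(R-1)\le\Gamma$, and take $K=2JR(R+1)$ for an integer $J$. Divide the $K$ intervals of one axis into $2J$ blocks of $R(R+1)$ intervals each.

Given $\tau\in\{0,1\}^J$, extend it by $\tau_{2J+1-j}=1-\tau_j$. Starting with the first interval of block $j$, mark every $(R+1)$-st interval if $\tau_j=0$, and every $R$-th interval if $\tau_j=1$. The block receives $R+\tau_j$ marks, so the total is always $M=J(2R+1)$.

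Each mark is followed by $R$ or $R-1$ unmarked intervals. Hence any two layouts are related by an increasing bijection of $[0,1]$ that translates corresponding marks onto each other and is affine on the gaps. Its slopes lie in $[1/\Gamma,\Gamma]$.

Choose $\boldsymbol\tau=(\tau^1,\dots,\tau^p)$ uniformly, with one layout for each axis. Let $\iota:[M]^p\to[K]^p$ enumerate the resulting marked cells, increasingly in each coordinate. Let $\iota_0$ be the corresponding map for a fixed layout.

Let $b_c$ be translates of a rescaled smooth bump, with values in $[0,1]$, supported inside cell $c$ and equal to one on its core. With $\theta=c_0K^{-s}$, put
$$f=\theta\sum_{i\in[M]^p}\sigma_i\,b_{\iota_0(i)},\qquad f'=\theta\sum_{i\in[M]^p}\sigma_i'\,b_{\iota(i)}.$$
For small $c_0$, Assumption 3.2 holds. The $\sigma_i$ are independent fair signs. Under the null prior, $\sigma'=\sigma$, so $H_0(\Gamma)$ holds. Under the alternative prior, $\sigma'$ is an independent copy of $\sigma$.

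**Step 2: separation.** Under the alternative prior, condition on $f'$. For $t\in[0,1]^{p\times M}$ and $y'\in[0,1]$, consider the array
$$z_i=F'(y'\mid t_{1,i_1},\dots,t_{p,i_p})-\tfrac12,\qquad i\in[M]^p.$$
It is $CK$-Lipschitz in its $pM+1$ parameters. These arrays therefore have a $\theta/4$-net in supremum norm of size $e^{CM\log n}$.

For a fixed net point, at least $M^p/4$ indices satisfy $\sigma_iz_i\le0$, except with probability $e^{-M^p/8}$. Since $p\ge2$, a union bound applies. With probability tending to one, every array satisfies $|\theta\sigma_i/2-z_i|\ge\theta/4$ for at least $M^p/4$ indices.

On the core of cell $\iota_0(i)$ we have $F(1/2\mid\cdot)-1/2=\theta\sigma_i/2$. Given any $\phi\in\Phi_\infty$, apply the preceding statement to the images under $\phi$ of the points at a common offset in these cores. Integrating over the offset gives
$$\Delta_\infty^2\ge(2K)^{-p}\,\frac{M^p}{4}\,\frac{\theta^2}{16}\ge c\theta^2.$$

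**Step 3: reduction to Gaussian arrays.** Write $f=\theta\sum_cx_cb_c$ and $f'=\theta\sum_cx_c'b_c$, with $x_c,x_c'\in\{-1,0,1\}$. Choose $\theta_0\le2\theta$ such that $\mathbb P(|N(0,1)|\le\theta_0)=\theta$, and set $\lambda=\nu\theta_0^2$. Consider independent observations
$$G_c\sim N(\sqrt\lambda\,x_c,1),\qquad G_c'\sim N(\sqrt\lambda\,x_c',1).$$

By sufficiency, $G_c$ can be randomized into $\nu$ independent $N(\theta_0x_c,1)$ variables. Their signs have mean $\theta x_c$. For an input $w$ in cell $c$, use a fresh one of these signs with probability $b_c(w)$, and a fair sign otherwise. Then draw $Y$ uniformly from the corresponding half of $[0,1]$. This simulates (9) whenever the cell counts are at most $\nu$.

It thus suffices to bound total variation in the Gaussian experiment. Note that
$$\mu:=\lambda^2K^{p-1}\le Cn^2\theta^4K^{-p-1}\le Cc_0^4,$$
so $\mu$ can be made an arbitrarily small constant.

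**Step 4: a conditional second moment.** The law of $G'$ is the same under both priors. Under the alternative, $G$ is independent of $G'$ and has a product law $Q$. Put $h(x)=\tanh(\sqrt\lambda x)$. Under the null, the conditional density of $G$ with respect to $Q$ is
$$\mathbb E_{\boldsymbol\tau\mid G'}\prod_i\Big(1+h(G'_{\iota(i)})\,h(G_{\iota_0(i)})\Big).$$

Let $\boldsymbol\tau,\tilde{\boldsymbol\tau}$ be independent draws from the posterior given $G'$, with enumerations $\iota,\tilde\iota$. The conditional chi-squared divergence satisfies
$$1+\chi^2(G')=\mathbb E\Big[\prod_i\big(1+\gamma\,h(G'_{\iota(i)})h(G'_{\tilde\iota(i)})\big)\,\Big|\,G'\Big],\tag{10}$$
where $\gamma=\mathbb E_Qh(G_{\iota_0(i)})^2\le\lambda(1+\lambda)\le2\lambda$.

Given the layout, the law of $G'$ is invariant under coordinate sign changes. Its signs are therefore independent and fair given $(|G'|,\boldsymbol\tau,\tilde{\boldsymbol\tau})$.

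Consider the graph with edges $\{\iota(i),\tilde\iota(i)\}$. Its components are paths and cycles of the partial injection $\tilde\iota\circ\iota^{-1}$. This map is strictly increasing in each coordinate, so every cycle is a loop. On a path, every nonempty set of edges has a vertex of degree one. Expanding the product in (10) and averaging over signs thus leaves exactly
$$\prod_{i\in O}\big(1+\gamma h(G'_{\iota(i)})^2\big),\qquad O=\{i:\iota(i)=\tilde\iota(i)\}=O_1\times\dots\times O_p.\tag{11}$$

Let $\mathcal G$ be the event that, for every $N\in[K]$ and every product of $p$ subsets of $[K]$ of size $N$, the sum of $(G_c')^2$ over that product is at most $4\{N^p+(p+1)N\log K\}$. Given $x'$, the entries are independent and $\mathbb Ee^{(G_c')^2/4}\le e$. There are at most $K^{pN}$ such products, so
$$\mathbb P(\mathcal G^c)\le\sum_{N\ge1}K^{-N}=o(1).$$

Put $N_*=\max_j|O_j|$. On $\mathcal G$, which depends only on $|G'|$, the logarithm of (11) is at most
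$$C\lambda^2(N_*^p+N_*\log K)\le C\mu(1+N_*^2/K).$$
Consequently,
$$\mathbb E[\chi^2(G')\boldsymbol 1_{\mathcal G}]\le\mathbb E\exp\{C\mu(1+N_*^2/K)\}-1.\tag{12}$$

**Step 5: posterior layouts rarely agree.** We show that, for all sufficiently small $\mu$,
$$\mathbb E\exp(c_1N_*^2/K)\le C_1,\tag{13}$$
with $c_1,C_1$ independent of $\mu$ and $n$. By symmetry, it suffices to treat $|O_1|$.

Let $\Lambda$ count the $j\in[J]$ for which $\sum_{l\le j}\tau_l^1=\sum_{l\le j}\tilde\tau_l^1$. Blocks of different types share only their first mark, because $R$ and $R+1$ are coprime. So if the $i$-th marks of two layouts coincide, the layouts have equally many marks before that block. The reflection used to extend $\tau$ then gives
$$|O_1|\le(R+1)(1+2\Lambda).$$

Condition on $\tilde\tau^2,\dots,\tilde\tau^p$. Split $G'$ into $J$ slabs, where slab $j$ consists of blocks $j$ and $2J+1-j$ of the first axis. The pair $(\tilde{\boldsymbol\tau},G')$ has the same law as the true layout and the data. The slabs are therefore independent, and slab $j$ has law $P_{j,0}$ or $P_{j,1}$ according to the fair bit $\tilde\tau_j^1$.

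Each of these two laws has chi-squared divergence from the standard normal law at most
$$(\cosh\lambda)^{2R(R+1)K^{p-1}}-1\le e^{R(R+1)\mu}-1.$$
Thus $\mathrm{TV}(P_{j,0},P_{j,1})\le1/2$ for small $\mu$.

Given also $G'$, the bits $\tilde\tau_j^1$ are independent Bernoulli variables with some parameters $\pi_j$. Generate them as follows. With probability $2\min(\pi_j,1-\pi_j)$, call $j$ *free* and toss a fair coin. Otherwise, choose the more likely value. After averaging over the slabs, the indices are free independently, with probabilities
$$1-\mathrm{TV}(P_{j,0},P_{j,1})\ge1/2.$$
The fair coins are independent of $G'$, of $\boldsymbol\tau$ and of the set of free indices.

A sum of $x$ fair bits has no atom larger than $(1+x)^{-1/2}$. Also, $\mathbb E(1+\mathrm{Bin}(x,1/2))^{-1/2}\le\sqrt{2/x}$ for $x\ge1$. Integrate first over the coins and then over the free indices. The probability that the partial sums agree at given times $j_1<\dots<j_l$ is at most $\prod_{i\le l}\sqrt{2/(j_i-j_{i-1})}$, where $j_0=0$. Hence
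$$\mathbb E\binom\Lambda l\le\sum_{\substack{x_i\ge1\\x_1+\dots+x_l\le J}}\prod_i\sqrt{2/x_i}\le e^l\Big(\sum_{x\ge1}\sqrt{2/x}\,e^{-lx/J}\Big)^l\le\Big(e\sqrt{2\pi J/l}\Big)^l.$$

We have $\binom\Lambda l\ge(\Lambda/l)^l$ whenever $\Lambda\ge l$. Markov's inequality gives $\mathbb P(\Lambda\ge e^2\sqrt{2\pi Jl})\le e^{-l}$ for $l\le J$, and this is trivial for $l>J$. Thus $\Lambda^2/J$ has a uniform exponential tail, which proves (13).

By (13) and Jensen's inequality, the right side of (12) is at most $C\mu$ for small $\mu$. The total variation distance between the mixtures is therefore at most $C\sqrt\mu+o(1)$. Choose $c_0$ so that $C\sqrt\mu<\alpha/2$, and combine Step 2 with (E4). ∎

### A.5 Proof of Theorem 3.5 for $q\ge1$

We again use (9). Put $D=\lceil10\log n\rceil$, let $J$ be the smallest odd integer exceeding $D+r+1$, and set
$$N=10JD,\qquad\theta=c_0(KN)^{-s}.$$
Define
$$E(x)=\sin^J(\pi x)\,\boldsymbol 1\{|x|\le1\},\qquad g_t(x)=E(x-t)\cos(2\pi Nx).$$
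The function $E$ is $C^{J-1}$. Bernstein's inequality for trigonometric polynomials gives $\|E^{(j)}\|_\infty\le(\pi J)^j$ for $j<J$.

**Step 1: the priors.** Group together the cells that have the same first-axis interval and the same context cube. There are $K^{q+1}$ groups, each containing $K^{d-q}$ cells.

Within a cell $c$, rescale the first coordinate to $x\in[-2,2]$. Let $b_c(\boldsymbol z)$ be a smooth bump in the other $d$ coordinates, with values in $[0,1]$ and equal to one on their core. On this cell, set
$$f=\theta\sigma_c\,g_0(x)\,b_c(\boldsymbol z),\qquad f'=\theta\sigma_c\,g_t(x)\,b_c(\boldsymbol z).$$
The $\sigma_c$ are independent fair signs. The shift $t=\beta/(4N)$ is shared within a group and drawn independently across groups. Here $\beta$ has the law $\mathrm{Bin}(D,1/2)$, conditioned on $\beta\equiv0\pmod4$ under the null and on $\beta\equiv1\pmod4$ under the alternative.

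We have $0\le t\le1/(40J)$. Derivatives of $f,f'$ of order $j\le r$ are bounded by $C\theta(KN)^j$, so Assumption 3.2 holds for small $c_0$.

Under the null, $Nt$ is an integer and $g_t(x)=g_0(x-t)$. Translate $[-1,1]$ by $t$, and interpolate affinely so that $\pm2$ stay fixed. For each context, this gives an alignment with slopes $1$ or $1\pm t$. Thus $H_0(\Gamma)$ holds for large $n$.

**Step 2: separation.** Under the alternative, $g_t(x+t)=-E(x)\sin(2\pi Nx)$. Put $\eta=1-\cos(\pi/(12N))\asymp N^{-2}$. Within distance $1/(12N)$ of $\pm1/2$, the sine factor is at most $1/2$ in absolute value. Elsewhere, $|E|\le1-\eta$. Hence $\|f'\|_\infty\le\theta(1-\eta)$. For every $y'$, the values of $F'(y'\mid\cdot)$ therefore lie in an interval of length at most $\theta(1-\eta)$.

On the other hand, $g_0(\pm1/2)=\pm1$ are extreme values of $g_0$, and its second derivative is bounded by $CN^2$. Fix $v$ in the core of a context cube. Each of the sets
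$$\{u:f(u,v)\ge\theta(1-\eta/2)\},\qquad\{u:f(u,v)\le-\theta(1-\eta/2)\}$$
has measure at least $cN^{-2}$. For any $\phi$ and $y'$, on one of these two sets,
$$|F(1/2\mid u,v)-F'(y'\mid\phi(u),v)|\ge\theta\eta/4.$$
It follows that
$$\Delta_\infty\ge c\theta N^{-3}\ge c\rho_n(\log n)^{-2s-6}.$$

**Step 3: indistinguishability.** Condition on the inputs, with at most $\nu$ points per cell from each sample. Consider one group, and pool its observations from both samples. After averaging over the signs $\sigma_c$, the likelihood relative to uniform outcomes is
$$\mathcal L_t=\sum_A\prod_{i\in A}S_i\,a_i(t).$$
The sum is over sets $A$ containing an even number of observations from each cell. The coefficient $a_i(t)$ equals $\theta g_0(x_i)b_c(\boldsymbol z_i)$ in the first sample and $\theta g_t(x_i)b_c(\boldsymbol z_i)$ in the second.

For $j\le D$, the $j$-th derivative of $\prod_{i\in A}a_i(t)$ is bounded by $\theta^{|A|}(\pi J|A|)^j$. The products $\prod_{i\in A}S_i$ are orthonormal under the reference law, and $x^{2j}\le(2j)!\,e^x$ for $x\ge0$. Therefore
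$$\|\partial_t^j\mathcal L_t\|_2^2\le(2\pi JD)^{2j}\sum_A(e\theta^2)^{|A|}\le(2\pi JD)^{2j}\cosh(2e\nu\theta^2)^{K^{d-q}}\le4(2\pi JD)^{2j}.$$
The last step uses $K^{d-q}\nu^2\theta^4\le Cn^2\theta^4K^{-(d+q+2)}=o(1)$.

Let $\nabla$ be the forward difference in $t$ with step $1/(4N)$. Since $N\ge3\pi JD$, we obtain $\|\nabla^j\mathcal L_0\|_2\le2\cdot6^{-j}$ for $j\le D$.

For an unconditioned binomial $\beta$ and a fourth root of unity $\omega\ne1$,
$$\big\|\mathbb E[\omega^\beta\mathcal L_{\beta/(4N)}]\big\|_2=\Big\|\Big(\frac{1+\omega}2+\frac\omega2\nabla\Big)^D\mathcal L_0\Big\|_2\le2\Big(\frac1{\sqrt2}+\frac1{12}\Big)^D\le2(0.8)^D.$$
Expand the indicator of a residue class in fourth roots of unity. For each residue $l$,
$$\big\|4\,\mathbb E[\mathcal L_{\beta/(4N)}\boldsymbol 1\{\beta\equiv l\}]-\mathbb E\mathcal L_{\beta/(4N)}\big\|_1\le6(0.8)^D.$$
Normalizing the first term at most doubles this error. The null and alternative mixtures for one group are thus within total variation $12(0.8)^D\le12n^{-2}$.

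The groups are conditionally independent, and there are at most $n$ of them. The overall distance tends to zero, and (E4) completes the proof. ∎

### A.6 Proof of Proposition 3.6

Lemma A.1 applies to the stated $k$. It also applies to raw inputs, for which there is no rank error. The only alignment is the identity, so the nets in Section A.3 are unnecessary.

Take $t=C\log n$ in (E3), which suffices for the union bound over thresholds. The quadratic term is at most $C\sqrt{k^p\log n}/n\le Ck^{-2s}$. The linear terms are at most $C\|g_l\|\sqrt{\log n/n}\le Ck^{-s}\|g_l\|$. Step 4 then applies with $k^{-s}$ in place of $\rho_n$, and with no integration over $v$. ∎

### A.7 Proof of Proposition 3.8

Sorting and evaluating the empirical distribution functions take $O(n\log n)$ time. For each context cube, the $k^2$ distances take $O(k^3)$ time, and dynamic programming finds the best staircase in $O(k^2)$ time. The total for this part is $O(k^{d+3})=O(n)$.

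Since $\Theta,\Delta_\infty\le1$, we may assume that $n$ is large. By (3), there is a $B$-Lipschitz function $R(\cdot\mid u,v)$ on $[0,1]$ such that
$$F(y\mid u,v)=R\big(F(y\mid0,v)\mid u,v\big).$$
Define $R'$ in the same way, and put
$$\delta^\circ(v)=\inf_{\phi\in\Phi_\infty}\sup_{t,u}|R(t\mid u,v)-R'(t\mid\phi(u),v)|.$$
Under $H_0(\infty)$, evaluating (1) at $u=0$ gives $F(y\mid0,v)=F'(\psi(y)\mid0,v)$. Hence $\delta^\circ(v)=0$ for almost every $v$. For an arbitrary pair, choosing $\psi$ to match the quantiles at $u=0$ shows that $\delta_\infty(v)\le\delta^\circ(v)$.

Apply Lemma A.1 with $r=1$, and take a union bound over cells and grid thresholds. Since $\sqrt{k^p\log n/n}\le C/k$, with probability at least $1-n^{-a}$ we have
$$\sup_y|\hat F_{i,c}(y)-F(y\mid u,v)|\le C/k$$
for every $(u,v)$ in every closed cell $(i,c)$, in both regimes. The empirical $l/k$-quantile of $\hat F_{1,c}$ therefore has $F(\cdot\mid0,v)$-value within $C/k$ of $l/k$. Consequently, coordinate $l$ of $\hat R_{i,c}$ is within $C/k$ of $R(t\mid u,v)$ whenever $|t-l/k|\le1/k$ and $(u,v)$ lies in cell $(i,c)$.

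The graph of any increasing bijection of $[0,1]$ meets every closed square of some staircase. Conversely, the closed squares of any staircase contain such a graph. Thus the inner minimum in $\Theta$ is within $C/k$ of $\delta^\circ(v)$ for every $v$ in cube $c$. It follows that $\Theta\le C/k$ under the null, and that $\Theta\ge\Delta_\infty-C/k$ in general.

Finally, the distributions (9) have conditional densities in $[1-\theta,1+\theta]$, so they satisfy (3) for large $n$. Optimality up to logarithms follows from Section A.5. ∎
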